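\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=3cm]{geometry}
\usepackage{parskip}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\E}{\mathcal{E}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title[AEPG for Gaussian D-optimal design]{Adaptive Preconditioned Gradient Descent for Gaussian D-Optimal Design: Logistic Dynamics and a Sharp Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study Hessian--Riemannian gradient descent and its energy-adaptive version AEPG on the D-optimal design problem with $n\gg m$ Gaussian test vectors in $\R^m$. We show that in high dimension the iteration decouples into $n$ logistic maps, and that its speed is governed by $\beta=\lim 2n\sqrt{\log n}/m^{3/2}$. If $\beta<1$, both methods converge from the uniform design at a dimension-free linear rate, for step sizes up to the stability limit $2n/((1+\beta)m^2)$. The step $n/m^2$ gives the contraction factor $\beta+o(1)$. If $1<\beta<\infty$, no step size rule that keeps the weights positive has a dimension-free rate: the best asymptotic factor is $1-n^{-1+\beta^{-2}+o(1)}$.
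\end{abstract}

\maketitle

\section{Introduction}

We consider preconditioned gradient methods for the D-optimal design problem
\begin{equation}\label{D}
\min_{\theta\in\Theta}L(\theta):=-\log\det M(\theta),\qquad M(\theta)=\sum_{i=1}^n\theta_iu_iu_i^\top .
\end{equation}
Here $u_1,\dots,u_n\in\R^m$ are test vectors and $\Theta\subset\R^n$ is the unit simplex. The Hessian of the entropy induces on $\Theta$ the preconditioner $T(\theta)=\diag(\theta)-\theta\theta^\top$, and Hessian--Riemannian gradient descent (HRGD) is the iteration
\[
\theta_{k+1}=\theta_k-\eta T(\theta_k)\nabla L(\theta_k).
\]
Liu, Nurbekyan, Tian and Yang \cite{LNTY} coupled such directions with an energy variable. With $l=\sqrt{L+c}$ and $r_0=l(\theta_0)$, their method AEPG reads
\begin{equation}\label{aepg}
v_k=T(\theta_k)\nabla l(\theta_k),\qquad r_{k+1}=\frac{r_k}{1+2\eta\|v_k\|^2},\qquad \theta_{k+1}=\theta_k-2\eta r_{k+1}v_k .
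\end{equation}
On problem \eqref{D} both methods take the form
\begin{equation}\label{iter}
\theta_{k+1,i}=\theta_{k,i}\Big(1+\eta_k\big(u_i^\top M(\theta_k)^{-1}u_i-m\big)\Big),
\end{equation}
with $\eta_k=\eta$ for HRGD and $\eta_k=\eta r_{k+1}/l(\theta_k)$ for AEPG. The choice $\eta_k=1/m$ is the classical multiplicative algorithm.

In \cite{LNTY}, AEPG is run with a tuned step on $n=1000$ Gaussian vectors, for $m$ between $10$ and $500$, and its running time is reported to be almost independent of $m$. The preconditioner does not involve $m$, but a gradient costs $O(nm^2)$ operations. The experiment therefore suggests that the problem needs \emph{fewer} iterations as the dimension grows. The theory in \cite{LNTY} assumes a bounded metric and a globally smooth objective, so it does not apply to \eqref{D}. We are led to ask:

\begin{center}
{\sl On Gaussian test vectors, which step size should be used,\\ and when is the number of iterations independent of the dimension?}
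\end{center}

The answer depends on the single parameter $\beta\approx 2n\sqrt{\log n}/m^{3/2}$, and it changes abruptly at $\beta=1$, that is, at $n\sim m^{3/2}/\sqrt{6\log m}$.

\subsection{Contributions}
The following statements hold with high probability when $n/m\to\infty$ and $\beta$ is finite.
\begin{enumerate}
\item {\bf Logistic dynamics.} For steps of order $n/m^2$, each weight follows its own logistic map, whose parameter is determined by the length of its test vector. The steps may depend on the data in an arbitrary way (Theorem \ref{thm1}).
\item {\bf A dimension-free rate for $\beta<1$.} With $\eta=\gamma n/m^2$ and $0<\gamma<2/(1+\beta)$, HRGD and AEPG stay feasible without line search. They reach relative accuracy $\varepsilon$ in $O(\log(1/\varepsilon))$ iterations, counted from the uniform design. The range of $\gamma$ and the contraction factor match those of the linearization at the optimum (Theorem \ref{thm2}).
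\item {\bf The exact slowdown for $\beta>1$.} Among all step size rules that keep the weights positive, the best needs asymptotically $n^{1-\beta^{-2}+o(1)}$ iterations per digit of accuracy (Theorem \ref{thm3}).
\end{enumerate}

\subsection{Review of Related Literature}
Hessian--Riemannian gradient flows were studied in \cite{ABB}. The energy update comes from \cite{LT} and was generalized in \cite{FL}. The multiplicative algorithm goes back to \cite{STT}; see \cite{Yu} for its convergence. The accelerated updates of \cite{DPZ}, which are proved to be monotone, correspond to steps of at most $2/m$ in \eqref{iter}. Our steps are larger by a factor of order $n/m$.

On arbitrary data, the averaged multiplicative algorithm achieves $\max_iu_i^\top M^{-1}u_i\le(1+\varepsilon)m$ in $O(\varepsilon^{-1}\log(n/m))$ iterations \cite{CCLY}. Related sublinear bounds are in \cite{LFN,CL}. Frank--Wolfe methods with away steps converge linearly, with constants that depend on the instance \cite{AST,Zh}. The high-accuracy methods of \cite{LYJGH} are analyzed under a nondegeneracy assumption, through quantities such as the strict complementarity slack. These results concern more general data than ours. We know of no earlier dimension-free linear rate for \eqref{iter} on random data, nor of a lower bound there that covers all step size rules.

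Several of our tools are borrowed. The Gram matrix estimate is due to Bandeira, Maillard, Mendelson and Paquette \cite{BMMP}, who used it for ellipsoid fitting at the larger scale $n\asymp m^2$. Leave-one-out analysis was used for minimizers in \cite{EK} and for gradient trajectories in \cite{MWCC}. We use a resampling variant that allows data-dependent steps. Our auxiliary description of the optimal design is in the spirit of water-filling for random channels \cite{VTA} and of support vector proliferation \cite{ASH}. Chaotic scalar maps appear for multiplicative weights in small games \cite{PPP}, and for gradient descent on quadratic regression with orthogonal data \cite{CBGA}.

\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\circ$ for the entrywise product. The vector of ones is $\one$, the $i$th coordinate vector is $\one_i$, and $t_+=\max(t,0)$. The minimizer and the minimum of \eqref{D} are $\theta^*$ and $L^*$. The abbreviation w.h.p.\ means with probability tending to one as $m\to\infty$. Positive constants $C,c_0$, and those in $O(\cdot)$, may change from line to line and may depend on fixed parameters. They never depend on $m$, $n$, $i$ or $k$. We always take $m$ sufficiently large.

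\subsection{Organization}
Section \ref{sec:main} states the results. Section \ref{sec:log} derives the logistic dynamics, and Section \ref{sec:opt} examines the optimal design. The convergence rates are proved in Section \ref{sec:rates}, and Section \ref{sec:disc} discusses their scope. Standard probabilistic estimates are collected in Appendix \ref{app}.

\section{The Gaussian model and theoretical results}\label{sec:main}

\subsection{Assumptions}
The vectors $u_i$ are independent with law $\mathcal N(0,I_m)$, and $\theta_0=\one/n$. We let $m\to\infty$ with
\begin{equation}\label{regime}
\frac nm\to\infty,\qquad \beta_m:=\frac{2n\sqrt{\log n}}{m^{3/2}}\to\beta\in[0,\infty).
\end{equation}
The case $\beta=0$ covers the whole range $m\ll n\ll m^{3/2}/\sqrt{\log m}$. Set
\[
\omega=\frac mn,\qquad \delta=\sqrt{\frac mn}+\frac n{m^{3/2}},\qquad b_i=1+\frac n{m^2}\big(\|u_i\|^2-m\big),\qquad \gamma_k=\frac{m^2}{n}\,\eta_k .
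\]
Then $\delta\to0$, $\delta\ge m^{-1/6}$ and $n\le m^{3/2}$.

\subsection{Logistic dynamics}
For $t\in\R$ define the scalar recursion
\begin{equation}\label{logistic}
Y_0(t)=1,\qquad Y_{k+1}(t)=Y_k(t)\big(1+\gamma_k(t-Y_k(t))\big).
\end{equation}
When $\gamma_k\equiv\gamma$, the substitution $X_k=\gamma Y_k/(1+\gamma t)$ turns it into the logistic map $X_{k+1}=(1+\gamma t)X_k(1-X_k)$.

\begin{theorem}[Logistic dynamics]\label{thm1}
Fix $K\in\mathbb N$ and $\Gamma>0$. W.h.p., simultaneously for all $\gamma_0,\dots,\gamma_{K-1}\in[0,\Gamma]$, the iterates \eqref{iter} satisfy $M(\theta_k)\succ0$ and
\begin{equation}\label{track}
\max_{1\le i\le n}\big|n\theta_{k,i}-Y_k(b_i)\big|\le C\delta
\end{equation}
for all $k\le K$. The weights are not assumed to stay positive.
\end{theorem}

The numbers $b_i$ asymptotically fill the interval $[1-\beta,1+\beta]$. The fixed point $Y=t$ of \eqref{logistic} has multiplier $1-\gamma t$, and it collides with the fixed point $Y=0$ at $t=0$. This is the source of the threshold $\beta=1$.

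\subsection{Below the threshold}
For $\gamma>0$ put $\lambda_\gamma=|1-\gamma|+\gamma\beta$. If $\beta<1$, then $\lambda_\gamma<1$ exactly when $\gamma<2/(1+\beta)$, and $\lambda_\gamma$ attains its minimum $\beta$ at $\gamma=1$.

\begin{theorem}[Dimension-free rate]\label{thm2}
Let $\beta<1$ and $\eta=\gamma n/m^2$.

(i) Fix $0<\gamma<2/(1+\beta)$ and $\lambda\in(\lambda_\gamma,1)$. There is $C=C(\beta,\gamma,\lambda)$ such that w.h.p.\ the following holds for HRGD, and for AEPG with any $c\ge m$. All weights stay positive, \eqref{track} holds for every $k\ge0$, and
\begin{equation}\label{rate}
L(\theta_k)-L^*\le C\lambda^{2k}\big(L(\theta_0)-L^*\big),\qquad k\ge0 .
\end{equation}

(ii) Write the Jacobian of the HRGD step at $\theta^*$, acting on $\one^\perp$, as $I-\gamma A$. The operator $A$ does not depend on $\gamma$. W.h.p.\ its eigenvalues are real, and the extreme ones are $1-\beta+o(1)$ and $1+\beta+o(1)$. Thus, for fixed $\gamma$, the spectral radius of the Jacobian is $\lambda_\gamma+o(1)$, and $\theta^*$ is unstable if $\gamma>2/(1+\beta)$.
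\end{theorem}

\begin{remark}
The multiplicative algorithm has $\gamma=m/n$. By (ii), every eigenvalue of its Jacobian is at least $1-(1+\beta+o(1))m/n$. The step $n/m^2$ therefore saves a factor of order at least $n/m$ in the asymptotic iteration count, at the same cost per iteration.
\end{remark}

\subsection{Above the threshold}
Call a sequence $\eta_k\ge0$ \emph{admissible} if all iterates \eqref{iter} have positive entries. It may be chosen with full knowledge of the data. This includes AEPG with any parameters and any line search that preserves positivity. The best achievable factor is
\[
\varrho_*=\inf_{(\eta_k)\ \text{admissible}}\ \limsup_{k\to\infty}\big(L(\theta_k)-L^*\big)^{1/k}.
\]

\begin{theorem}[Exact slowdown]\label{thm3}
Let $1<\beta<\infty$ and $\alpha=1-\beta^{-2}$. For every fixed $\varepsilon>0$, w.h.p.
\[
n^{-\alpha-\varepsilon}\le1-\varrho_*\le n^{-\alpha+\varepsilon}.
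\]
\end{theorem}

\begin{remark}
For $n=1000$ and $m=100,200,300,400,500$, the values of $\beta_m$ are $5.26$, $1.86$, $1.01$, $0.66$ and $0.47$. The experiments of \cite{LNTY} thus cross the threshold. A falling iteration count that offsets the rising cost of a gradient is consistent with their timings, although an asymptotic theorem does not prove this at $n=1000$.
\end{remark}

\section{Reduction to logistic maps}\label{sec:log}

\subsection{Rescaling}
Write $u_i/\sqrt m=p_i=\sqrt{a_i}\,x_i$, where $x_i$ is uniform on the unit sphere and independent of $a_i=1+\omega(b_i-1)$. In the variable $y=n\theta$ define
\[
S(y)=\omega\sum_jy_jp_jp_j^\top,\qquad S_i(y)=S(y)-y_iS(\one_i),
\]
\[
d_i(y)=p_i^\top S(y)^{-1}p_i,\qquad g_i(y)=\frac{d_i(y)-1}{\omega}.
\]
The map $S$ is linear and $S(y)=M(\theta)$. We also write $L(y)=-\log\det S(y)$, so that $\nabla_yL=-\omega\one-\omega^2g$. Iteration \eqref{iter} becomes
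\begin{equation}\label{yiter}
y_0=\one,\qquad y_{k+1}=y_k\circ\big(\one+\gamma_kg(y_k)\big).
\end{equation}
Since $\sum_jy_jd_j(y)=n$, we have $\langle y,g(y)\rangle=0$ whenever $\sum_jy_j=n$. In particular \eqref{yiter} preserves this sum. The resolvent identity gives, for every $f\in\R^n$,
\begin{equation}\label{resolvent}
\omega^2\langle f,g(y)-g(y')\rangle=-\tr\big(S(f)\,S(y)^{-1}S(y-y')\,S(y')^{-1}\big).
\end{equation}
The next two lemmas are proved in Appendix \ref{app}.

\begin{lemma}\label{lem:event}
W.h.p.\ the data belong to the event $\E$ on which the following hold.
\begin{enumerate}
\item[(a)] $\|b-\one\|_\infty\le\beta+o(1)$ and $\|b-\one\|\le2\delta\sqrt n$.
\item[(b)] $\|S(\one)-I\|\le C\sqrt\omega$, and hence $\|S(\one)-I\|_F\le C\omega\sqrt n$.
\item[(c)] $\|S(e)\|\le C\big(\omega\|e\|_\infty+\|e\|/\sqrt n\big)$ for all $e\in\R^n$.
\item[(d)] If each of $e,f$ is a coordinate vector or lies in $\one^\perp$, then
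\[
\big|\tr(S(e)S(f))-\omega^2\langle e,f\rangle\big|\le C\delta\omega^2\|e\|\|f\|.
\]
\end{enumerate}
\end{lemma}

By bilinearity, (d) implies that for $e,f\in\one^\perp$
\begin{equation}\label{loo}
\begin{gathered}
\|S(f)\|_F+\|S_i(f)\|_F\le C\omega\|f\|,\qquad |x_i^\top S_i(f)x_i|\le C\delta\omega\|f\|,\\
\tr(S_i(e)S_i(f))=\omega^2\sum_{j\ne i}e_jf_j+O(\delta\omega^2\|e\|\|f\|).
\end{gathered}
\end{equation}

\begin{lemma}\label{lem:hw}
Put $\chi(x,W)=x^\top Wx-\frac1m\tr W$. If $W$ is a fixed symmetric matrix with $\|W\|\le C$ and $\|W-I\|_F\le C\omega\sqrt n$, then
\[
\mathbb P\big(|\chi(x_i,W)|>\delta\omega/2\big)\le2\exp(-c_0m^{1/6}).
\]
\end{lemma}

\subsection{The gradient at regular points}
In this subsection we work on $\E$. Fix $R\ge\beta+2$ and put $\sigma=\delta^{2/3}$, so that $\sigma^2\ll\delta\ll\sigma$. Call $y$ \emph{regular} if
\[
\sum_jy_j=n,\qquad\|y\|_\infty\le R+1,\qquad\|y-\one\|\le\sigma\sqrt n .
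\]
Regular points form a convex set. By Lemma \ref{lem:event}, at such a point
\begin{equation}\label{nearI}
\|W-I\|\le C\sigma,\quad\|W-I\|_F\le C\omega\sqrt n\qquad\text{for }W=S(y)^{\pm1},\ S_i(y)^{\pm1}.
\end{equation}
Call a regular point \emph{typical} if $|\chi(x_i,S_i(y)^{-1})|\le\delta\omega$ for all $i$.

\begin{lemma}\label{lem:field}
If $y$ is typical, then $\|g(y)-(b-y)\|_\infty\le C\delta$.
\end{lemma}

\begin{proof}
Let $q=\frac1m\tr S(y)^{-1}=1+O(\sigma)$ and $q_i=x_i^\top S_i(y)^{-1}x_i$. The traces of $S_i(y)^{-1}$ and $S(y)^{-1}$ differ by $O(\omega)$, so $q_i=q+O(\delta\omega)$. The Sherman--Morrison formula gives
\[
d_i=\frac{a_iq_i}{1+\omega y_ia_iq_i}=q+O(\omega).
\]
Since $\sum y_id_i=\sum y_i=n$, it follows that $q=1+O(\omega)$. Expanding the same formula to first order, and using $\omega\le\delta$, we get $d_i=q+\omega(b_i-1-y_i)+O(\delta\omega)$. Thus $g_i=b_i-y_i+\mu+O(\delta)$ with $\mu$ independent of $i$. Finally $\langle y,g\rangle=0$, while
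\[
\langle y,b-y\rangle=\langle y,b-\one\rangle-\|y-\one\|^2=O(\delta n).
\]
Hence $\mu=O(\delta)$.
\end{proof}

\begin{lemma}\label{lem:two}
Let $y,y'$ be regular and $e=y-y'$.

(i) If $g(y')=0$, then $\|g(y)+e\|\le C\sigma\|e\|$.

(ii) Take a second data set in $\E$ that differs from the first only in the direction $x_i$, and denote its maps by $S',g'$. If $y$ is typical for the first data set and $y'$ is typical for the second, then
\[
\|g(y)-g'(y')+e\|\le C\sigma(\|e\|+1).
\]
\end{lemma}

\begin{proof}
We begin with (ii). Abbreviate $g=g(y)$ and $g'=g'(y')$, and take $f\in\one^\perp$. The map $S_i$ is the same for both data sets. As in \eqref{resolvent},
\[
\omega^2\sum_{j\ne i}f_j(g_j-g_j')=-\tr\big(S_i(f)\,S(y)^{-1}D\,S'(y')^{-1}\big),
\]
where $D=S_i(e)+y_iS(\one_i)-y_i'S'(\one_i)$ and $\|D\|_F\le C\omega(\|e\|+1)$. By \eqref{nearI}, replacing both inverses by $I$ costs $O(\sigma\omega^2\|f\|(\|e\|+1))$. Applying \eqref{loo} to both data sets gives
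\[
\tr(S_i(f)D)=\omega^2\sum_{j\ne i}f_je_j+O\big(\delta\omega^2\|f\|(\|e\|+1)\big).
\]
Lemma \ref{lem:field} handles the remaining coordinate: $g_i-g_i'=-e_i+O(\delta)$. As $f\in\one^\perp$ is arbitrary,
\[
g-g'=-e+\zeta+\mu\one,\qquad\zeta\in\one^\perp,\qquad\|\zeta\|\le C\sigma(\|e\|+1),
\]
for some scalar $\mu$. Pair this with $y$, using $\langle y,g\rangle=\langle y',g'\rangle=0$:
\[
n\mu=\langle y-\one,e-\zeta\rangle-\langle e,g'\rangle .
\]
Lemma \ref{lem:field} gives $\|g'\|\le C\sigma\sqrt n$. Therefore $\|\mu\one\|\le C\sigma(\|e\|+\|\zeta\|)$, which proves (ii).

For (i), equations \eqref{resolvent} and \eqref{nearI} and Lemma \ref{lem:event}(d) give the same decomposition with $\|\zeta\|\le C\sigma\|e\|$. The estimate of $\mu$ applies with $g'=0$.
\end{proof}

\subsection{Tracking the trajectory}
The iterates depend on every $x_i$, so Lemma \ref{lem:hw} does not directly show that they are typical. We obtain this from the stability of the scalar recursion.

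Fix a compact interval $\B$ whose interior contains $[1-\beta,1+\beta]$. On $\E$ all $b_i$ lie in $\B$. Let $J_k(t)=1+\gamma_k(t-2Y_k(t))$. Call $(\gamma_0,\dots,\gamma_{K-1})\in[0,R]^K$ \emph{$R$-stable} if, for all $k\le K$,
\begin{equation}\label{stable}
\max_{\B}|Y_k|\le R,\qquad\sum_{j=1}^k\max_{\B}|J_{k-1}\cdots J_j|\le R,
\end{equation}
where an empty product is $1$. We write $Y_k(b)$ and $J_k(b)$ for the vectors with entries $Y_k(b_i)$ and $J_k(b_i)$.

Stability has two consequences. First, $Y_k(1)=1$ and $\partial_tY_{k+1}=J_k\partial_tY_k+\gamma_kY_k$. Hence $|\partial_tY_k|\le R^3$ on $\B$, and
\begin{equation}\label{Ynear}
\|Y_k(b)-\one\|\le R^3\|b-\one\|\le C\delta\sqrt n .
\end{equation}
Second, let $\tau=o(1)$, and let $|\cdot|$ be either $\|\cdot\|$ or $\|\cdot\|_\infty$. If $e_0=0$, then
\begin{equation}\label{duhamel}
|e_{j+1}-J_j(b)\circ e_j|\le C(\tau+|e_j|^2)\ \ (j<k)\quad\Longrightarrow\quad|e_j|\le2RC\tau\ \ (j\le k).
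\end{equation}
Indeed, by \eqref{stable}, $|e_j|$ is at most $R$ times the largest earlier residual. By induction each residual is at most $2C\tau$, because $(2RC\tau)^2\le\tau$.

\begin{proposition}\label{prop:track}
Fix $R$ and $\B$. W.h.p., for every $K\le\log^2n$ and every $R$-stable sequence of length $K$, the iterates $y_0,\dots,y_K$ are typical and satisfy $\|y_k-Y_k(b)\|_\infty\le C\delta$.
\end{proposition}

\begin{proof}
Consider a pair consisting of a data set in $\E$ and an $R$-stable sequence of length $k$. Call it \emph{$k$-good} if $y_0,\dots,y_{k-1}$ are typical.

\emph{Step 1: a good pair follows the logistic maps.} Put $z_j=y_j-Y_j(b)$. For $j<k$, Lemma \ref{lem:field} gives
\[
\|z_{j+1}-J_j(b)\circ z_j\|_\infty\le C(\delta+\|z_j\|_\infty^2).
\]
By \eqref{duhamel}, $\|z_j\|_\infty\le C\delta$ for $j\le k$. With \eqref{Ynear} and $\delta\ll\sigma$, this shows that $y_k$ is regular.

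\emph{Step 2: neighboring good pairs stay close.} Take two $k$-good pairs whose data differ only in $x_i$ and whose steps satisfy $|\gamma_j-\gamma_j'|\le1/n$. For $j<k$, the difference $e_j=y_j-y_j'$ obeys
\[
e_{j+1}=e_j\circ(\one+\gamma_jg(y_j))+\gamma_jy_j'\circ\big(g(y_j)-g'(y_j')\big)+(\gamma_j-\gamma_j')\,y_j'\circ g'(y_j').
\]
The last term has norm $O(n^{-1/2})$. In the other two we use Lemma \ref{lem:field}, Lemma \ref{lem:two}(ii), Step 1 and $y_j'=y_j-e_j$. The result is
\[
\|e_{j+1}-J_j(b)\circ e_j\|\le C\big(\sigma+\sigma\|e_j\|+\|e_j\|^2\big)\le C(\sigma+\|e_j\|^2).
\]
So $\|e_k\|\le C\sigma$ by \eqref{duhamel}.

Let $W=S_i(y_k)^{-1}$ and $W'=S_i(y_k')^{-1}$. Then $W-W'=-WS_i(e_k)W'$. From \eqref{loo} and \eqref{nearI} we get $|x_i^\top(W-W')x_i|\le C\sigma\omega\|e_k\|$ and $\frac1m|\tr(W-W')|\le C\omega\|e_k\|/\sqrt m$. Hence
\begin{equation}\label{compare}
|\chi(x_i,W)-\chi(x_i,W')|\le C\sigma^2\omega\le\delta\omega/2 .
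\end{equation}

\emph{Step 3: the next iterate is typical.} Cover $[0,R]^k$ by at most $(Rn+1)^k$ cubes of side $1/n$. Fix $k$, $i$ and a cube. Let $\mathcal F$ be the set of data that form a $k$-good pair with some sequence in this cube for which $|\chi(x_i,S_i(y_k)^{-1})|>\delta\omega$. This set is semialgebraic, hence measurable.

Freeze all lengths and all directions except $x_i$. If the resulting section of $\mathcal F$ is nonempty, choose one $k$-good pair in it and let $W'$ be its matrix from Step 2. This is now a fixed matrix, and it satisfies \eqref{nearI}. By \eqref{compare}, every $x_i$ in the section has $|\chi(x_i,W')|>\delta\omega/2$. Lemma \ref{lem:hw} and Fubini's theorem give $\mathbb P(\mathcal F)\le2\exp(-c_0m^{1/6})$.

There are only $\exp(O(\log^3n))$ choices of $k\le\log^2n$, $i$ and the cube. Thus w.h.p.\ $y_k$ is typical for every $k$-good pair formed with the actual data. Induction on $k$ and Step 1 complete the proof.
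\end{proof}

\begin{proof}[Proof of Theorem \ref{thm1}]
By compactness, all sequences in $[0,\Gamma]^K$ are $R$-stable for some $R=R(K,\Gamma,\B)$. Apply Proposition \ref{prop:track} and \eqref{nearI}.
\end{proof}

\section{The optimal design}\label{sec:opt}

\subsection{Weights and slacks}
The matrices $u_iu_i^\top$ are almost surely linearly independent, since $n\le m(m+1)/2$. So the minimizer $y^*=n\theta^*$ is unique. Among nonnegative vectors with sum $n$ it is characterized by
\begin{equation}\label{kkt}
g(y^*)\le0,\qquad y^*\circ g(y^*)=0 .
\end{equation}
Let $y^{(i)}$ be the minimizer under the extra constraint $y_i=0$. It is independent of $u_i$ and satisfies \eqref{kkt} in the coordinates $j\ne i$. Put
\[
Q^*=S(y^*)^{-1},\qquad Q^{(i)}=S(y^{(i)})^{-1},\qquad s_i=g_i(y^{(i)}).
\]
If $s_i\le0$, then $y^*=y^{(i)}$ and $g_i(y^*)=s_i$. If $s_i>0$, then $y_i^*>0$ and $g_i(y^*)=0$.

\begin{lemma}\label{lem:opt}
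W.h.p.\ $\|y^*-\one\|\le C\delta\sqrt n$ and, for all $i$,
\[
\|Q^*-I\|+\|Q^{(i)}-I\|\le C\delta,\qquad y_i^*=(1+O(\delta))(s_i)_+,\qquad s_i=b_i+O(\delta).
\]
\end{lemma}

\begin{proof}
\emph{Step 1: rough bounds.} By Lemma \ref{lem:hw}, w.h.p.\ $\one$ is typical, so $\|g(\one)\|\le C\delta\sqrt n$. Let $y$ be $y^*$ or one of the $y^{(i)}$. Since $\omega y_jd_j(y)\le1$ and $d_j(y)=1$ on the support, we have $0\le y_j\le1/\omega$. Comparison with the uniform design on the indices other than $i$ gives
\[
L(y)\le-\log\det S_i(\one)=L(\one)-\log(1-\omega d_i(\one))\le L(\one)+C\omega .
\]
By convexity, every point $\one+e$ of the segment from $\one$ to $y$ satisfies the same two bounds. As long as $\|e\|\le\sqrt n$, Lemma \ref{lem:event}(b,c) gives $S(\one+e)\preceq CI$. Taylor's formula and Lemma \ref{lem:event}(d) then give
\[
C\omega\ge L(\one+e)-L(\one)\ge-C\omega^2\delta\sqrt n\,\|e\|+c_0\omega^2\|e\|^2 .
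\]
Since $\omega^{-1/2}\le\delta\sqrt n$, this forces $\|e\|\le C\delta\sqrt n$. So the segment never reaches radius $\sqrt n$, and $\|y-\one\|\le C\delta\sqrt n$. Also $S(y)\succeq S(\one)-S((\one-y)_+)\succeq(1-C\delta)I$. Consequently
\begin{equation}\label{rough}
c_0I\preceq Q\preceq2I,\quad\|Q-I\|_F\le C\omega\sqrt n\qquad\text{for }Q=Q^*,\ Q^{(i)}.
\end{equation}

Define $\mu$ and $\mu_i$ by $\frac1m\tr Q^*=1+\omega(1+\mu)$ and $\frac1m\tr Q^{(i)}=1+\omega(1+\mu_i)$. By \eqref{rough}, both normalized traces are $1+O(\sqrt\omega)$. Apply Lemma \ref{lem:hw} to $Q^{(i)}$, conditionally on the other vectors and on the event that it satisfies \eqref{rough}. W.h.p., for all $i$,
\begin{equation}\label{si}
s_i=\frac{a_i\,x_i^\top Q^{(i)}x_i-1}{\omega}=b_i+\mu_i+O(\delta),\qquad\omega|s_i|\le C\delta .
\end{equation}

\emph{Step 2: adding one vector.} Let $e=y^*-y^{(i)}$, which vanishes unless $s_i>0$. The optimality conditions give $\langle e,g(y^{(i)})-g(y^*)\rangle\le y_i^*s_i$. By \eqref{resolvent}, \eqref{rough} and Lemma \ref{lem:event}(d), the left side is at least $c_0\|e\|^2$. Therefore
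\[
y_i^*\le\|e\|\le C(s_i)_+\le C\delta/\omega .
\]
This holds for every $i$, so Lemma \ref{lem:event}(b,c) yields $\|Q^*-I\|\le C\delta$. Since $\|S(e)\|_F\le C\delta$, also $\|Q^{(i)}-I\|\le C\delta$. If $s_i>0$, then \eqref{resolvent} with $f=\one_i$ gives $s_i=e_i+O(\delta\|e\|)$. This proves $y_i^*=(1+O(\delta))(s_i)_+$.

\emph{Step 3: the common shift.} We have $|\mu_i-\mu|\le C\|e\|/\sqrt m\le C\delta y_i^*$. So \eqref{si} gives
\[
s_i=b_i+\mu+O(\delta(1+y_i^*)),\qquad y_i^*=(b_i+\mu)_++O(\delta(1+y_i^*)).
\]
Averaging the second relation over $i$ and using Lemma \ref{lem:event}(a), we get $1=(1+\mu)_++O(\delta)$. Thus $\mu=O(\delta)$. It follows that $y_i^*\le C$, and then that $s_i=b_i+O(\delta)$.
\end{proof}

\subsection{The linearized iteration}
On $\one^\perp$, the Jacobian of one step of \eqref{yiter} at $y^*$ is $I-\gamma A$, where
\[
Ae=-g(y^*)\circ e-y^*\circ Dg(y^*)e .
\]
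Let $I^*=\{i:s_i>0\}$ be the support of $y^*$.

\begin{lemma}\label{lem:jac}
W.h.p.\ the eigenvalues of $A$ are the numbers $|s_j|$, $j\notin I^*$, together with $|I^*|-1$ real numbers between $(1-C\delta)\min_{i\in I^*}s_i$ and $(1+C\delta)\max_{i\in I^*}s_i$.
\end{lemma}

\begin{proof}
For $j\notin I^*$ we have $(Ae)_j=|s_j|e_j$. So the subspace $V$ of vectors in $\one^\perp$ supported on $I^*$ is invariant, and $A$ has the eigenvalues $|s_j|$ on the quotient. Equip $V$ with $\langle e,f\rangle_*=\sum_{i\in I^*}e_if_i/y_i^*$. By \eqref{resolvent},
\[
\langle f,Ae\rangle_*=\omega^{-2}\tr\big(S(f)Q^*S(e)Q^*\big).
\]
Hence $A$ is self-adjoint on $V$, with Rayleigh quotient
\begin{equation}\label{rayleigh}
\frac{\langle e,Ae\rangle_*}{\langle e,e\rangle_*}=(1+O(\delta))\frac{\|e\|^2}{\sum_{i\in I^*}e_i^2/y_i^*}.
\end{equation}
Lemma \ref{lem:opt} gives the stated bounds.
\end{proof}

\subsection{Nearly degenerate indices}
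For $\beta>0$, the density $\varphi$ of $b_i$ satisfies
\begin{equation}\label{density}
\varphi(t)=n^{-(t-1)^2/\beta^2+o(1)},\qquad\mathbb P(b_i\le t)\le n^{-(1-t)_+^2/\beta^2+o(1)},
\end{equation}
uniformly for $t$ in bounded sets; see Appendix \ref{app}. When $\beta>1$, the spacing of the $b_i$ near $0$ can be far smaller than the error $\delta$ in Lemma \ref{lem:opt}. We therefore use exact independence to locate the smallest $|s_i|$.

\begin{lemma}\label{lem:margin}
Let $\beta>1$, $\alpha=1-\beta^{-2}$ and $0<\varepsilon<\alpha$. W.h.p.\ $\min_i|s_i|\ge\frac12n^{-\alpha-\varepsilon}$, and some $j$ satisfies $-2n^{-\alpha+\varepsilon}\le s_j<0$.
\end{lemma}

\begin{proof}
Put $t_i=x_i^\top Q^{(i)}x_i$ and $\xi_i=1+(t_i^{-1}-1)/\omega$. Then
\[
s_i=t_i(b_i-\xi_i),
\]
and $\xi_i$ is independent of $b_i$. By Lemma \ref{lem:opt}, w.h.p.\ $t_i=1+O(\delta)$ and $|\xi_i|\le C\delta$ for all $i$. Independence and \eqref{density} give
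\[
\mathbb P\big(|\xi_i|\le C\delta,\ |b_i-\xi_i|\le n^{-\alpha-\varepsilon}\big)\le n^{-1-\varepsilon+o(1)}.
\]
A union bound proves the first claim.

For the second, note that by \eqref{kkt} a given index set equals $I^*$ exactly when two conditions hold. The optimal design on that set must have full support, and its inverse information matrix $Q$ must satisfy $p_j^\top Qp_j\le1$ for each remaining index $j$. Condition on $I^*$, on the vectors $u_i$ with $i\in I^*$, and on all directions. For $j\notin I^*$ we have $Q^{(j)}=Q^*$, so $\xi_j$ is now fixed. The variables $b_j$, $j\notin I^*$, are conditionally independent, and $b_j$ has its original law conditioned on $b_j\le\xi_j$.

Every index with $b_j<-C\delta$ lies outside $I^*$, w.h.p. By \eqref{density}, the number of such indices is binomial with mean at least $n^{\alpha-o(1)}$. So w.h.p.\ the conditioning satisfies $n-|I^*|\ge n^{\alpha-\varepsilon/2}$ and $|\xi_j|\le C\delta$ for all $j\notin I^*$. In that case \eqref{density} shows that each $b_j$ lies in $[\xi_j-n^{-\alpha+\varepsilon},\xi_j)$ with conditional probability at least $n^{-\alpha+\varepsilon-o(1)}$. The conditional probability that none does is at most $\exp(-n^{\varepsilon/2-o(1)})$.
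\end{proof}

\section{Convergence rates}\label{sec:rates}

\subsection{Proof of Theorem \ref{thm2}}
Since $\beta<1$, Lemma \ref{lem:opt} shows that w.h.p.\ $y^*$ is regular and positive, with $g(y^*)=0$ and $\|y^*-b\|_\infty\le C\delta$.

\emph{The scalar recursion.} Fix $\lambda'\in(\lambda_\gamma,\lambda)$. Note that $\gamma\beta<2\beta/(1+\beta)<1$. We may therefore choose $\B\subset(0,\infty)$ so that $|1-\gamma t|<\lambda'$ and $1+\gamma(t-1)>0$ on $\B$. For constant steps and $t\in\B$, the logistic parameter $1+\gamma t$ lies in $(1,3)$ and $X_0\in(0,1)$. Every such orbit stays in $(0,1)$ and converges to the nonzero fixed point \cite[\S1.5]{De}. Thus $Y_k(t)>0$ and $Y_k(t)\to t$.

Choose $0<\varepsilon_0<\min\B$ so that
\[
|1-\tilde\gamma Y|\le\lambda'\quad\text{and}\quad|1+\tilde\gamma(t-2Y)|\le\lambda'
\]
whenever $t\in\B$, $|Y-t|\le\varepsilon_0$ and $|\tilde\gamma-\gamma|\le\varepsilon_0$. Since
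\[
Y_{k+1}-t=(1-\gamma_kY_k)(Y_k-t),
\]
the relatively open sets $\{t\in\B:|Y_k(t)-t|<\varepsilon_0/2\}$ increase with $k$. They cover $\B$, so one of them, with index $k_0$, equals $\B$. By continuity in the first $k_0$ steps, there is $0<\varepsilon_1<\min(\varepsilon_0,\gamma)$ such that every sequence with
\begin{equation}\label{window}
|\gamma_k-\gamma|\le\varepsilon_1\qquad(k\ge0)
\end{equation}
satisfies, on $\B$,
\[
c_0\le Y_k\le C\quad(k\ge0),\qquad|Y_k(t)-t|\le\tfrac12\varepsilon_0(\lambda')^{k-k_0},\quad|J_k|\le\lambda'\quad(k\ge k_0).
\]
All initial segments of these sequences are $R$-stable, for one fixed $R$.

\emph{The full iteration.} Take any sequence satisfying \eqref{window}, and let $K=\lfloor\log^2n\rfloor$ and $e_k=y_k-y^*$. Whenever $y_k$ is regular, Lemma \ref{lem:two}(i) gives
\begin{equation}\label{contract}
\|e_{k+1}-(\one-\gamma_ky_k)\circ e_k\|\le C\sigma\|e_k\|.
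\end{equation}
By Proposition \ref{prop:track}, for $k\le K$ the point $y_k$ is regular and positive. For $k_0\le k\le K$ it also satisfies $\|y_k-b\|_\infty\le\varepsilon_0$. So $\|e_{k+1}\|\le C\|e_k\|$ for $k<k_0$, and $\|e_{k+1}\|\le\lambda\|e_k\|$ for $k_0\le k\le K$. In particular $\|e_K\|\le C\lambda^K\sqrt n\le\delta$.

Any iterate within distance $\delta$ of $y^*$ is regular, positive and entrywise within $C\delta$ of $b$. Hence \eqref{contract} continues the contraction for all $k\ge K$, and
\begin{equation}\label{dist}
\|e_k\|\le C\lambda^k\|e_0\|,\qquad k\ge0 .
\end{equation}
For $k\ge K$ we also have $\|Y_k(b)-b\|_\infty\le\delta$, so \eqref{track} holds for all $k$.

For regular $y$, Taylor's formula, \eqref{nearI} and Lemma \ref{lem:event}(d) give
\[
L(y)-L^*=\tfrac12(1+O(\sigma))\,\omega^2\|y-y^*\|^2 .
\]
With \eqref{dist}, this proves (i) simultaneously for all sequences satisfying \eqref{window}, including HRGD.

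\emph{The energy.} We show by induction that the steps of AEPG satisfy \eqref{window}. At regular points $|L|\le C\sigma m$. As $c\ge m$, we have $L+c\ge L^*+c>0$ on $\Theta$, and $l=(1+O(\sigma))\sqrt c$ at regular points.

Suppose that \eqref{window} holds for the steps of index less than $k$. Extending these by the constant $\gamma$, we see that $y_0,\dots,y_k$ are regular and obey \eqref{dist}. Now $T(\theta)\nabla_\theta L=-\omega^2\,y\circ g(y)$, and $\|g(y_j)\|\le2\|e_j\|$ by Lemma \ref{lem:two}(i). Therefore
\[
\sum_{j\le k}\eta\|v_j\|^2\le C\,\frac n{m^2}\cdot\frac{\omega^4}{m}\sum_{j\ge0}\lambda^{2j}n\le\frac{C\omega^2}{m}.
\]
It follows that $r_{k+1}=(1-O(\omega^2/m))r_0$. Hence $\gamma_k=\gamma r_{k+1}/l(\theta_k)=\gamma+O(\sigma)$, uniformly in $k$. This closes the induction and proves (i).

\emph{Part (ii).} By Lemmas \ref{lem:opt} and \ref{lem:jac}, the spectrum of $A$ lies in $[1-\beta-o(1),1+\beta+o(1)]$. This suffices if $\beta=0$. If $\beta>0$, then \eqref{density} shows that w.h.p.\ any fixed open subinterval of $(1-\beta,1+\beta)$ contains two values $b_i,b_j$. Take the subinterval near either endpoint and use $e=\one_i-\one_j$ in \eqref{rayleigh}. \qed

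\subsection{Proof of Theorem \ref{thm3}}
It suffices to prove both bounds up to constant factors, for every small $\varepsilon$.

\emph{No rule is faster.} Let $j$ be the index from Lemma \ref{lem:margin}. By \eqref{density} and Lemma \ref{lem:opt}, w.h.p.\ there is also an index $i$ with $s_i\le-(\beta-1)/2$. Take an admissible sequence with $\limsup(L(y_k)-L^*)^{1/k}<1$; for the others there is nothing to prove. By compactness and uniqueness, $y_k\to y^*$. Hence $g_i(y_k)\to s_i$ and $g_j(y_k)\to s_j$.

Positivity of the $i$th weight requires $1+\gamma_kg_i(y_k)>0$. So $\limsup\gamma_k\le2/(\beta-1)$, and
\[
\liminf_{k\to\infty}\frac{y_{k+1,j}}{y_{k,j}}\ge1-\frac{2|s_j|}{\beta-1}\ge1-Cn^{-\alpha+\varepsilon}.
\]
By convexity and \eqref{kkt},
\[
L(y_k)-L^*\ge-\omega^2\langle g(y^*),y_k\rangle\ge\omega^2|s_j|\,y_{k,j}.
\]
Taking $k$th roots gives $\varrho_*\ge1-Cn^{-\alpha+\varepsilon}$.

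\emph{The exponent is attained.} Let $\gamma=1/(2+\beta)$. By Lemmas \ref{lem:opt}--\ref{lem:margin}, the eigenvalues of $I-\gamma A$ lie in $[0,1-c_0n^{-\alpha-\varepsilon}]$. Moreover $\one+\gamma g(y)$ is positive in a neighborhood of $y^*$. An orbit with step $\gamma$ that starts at a positive point close enough to $y^*$ therefore stays in this neighborhood, stays positive, and satisfies
\[
\limsup_{k\to\infty}\|y_k-y^*\|^{1/k}\le1-c_0n^{-\alpha-\varepsilon}.
\]
The multiplicative algorithm, started from a positive design, keeps the weights positive and has $L(\theta_k)\to L^*$ \cite{Yu}. Run it until the iterate is close enough to $y^*$, and then switch to the step $\gamma$. This rule is admissible. Since $L$ is Lipschitz near $y^*$, we obtain $\varrho_*\le1-c_0n^{-\alpha-\varepsilon}$. \qed

\section{Discussion}\label{sec:disc}

On Gaussian designs the Hessian of $L$ is nearly a multiple of the identity along the simplex. The conditioning of the entropy-preconditioned iteration is therefore set by the optimal weights and slacks, and these are set by the lengths of the test vectors. For $\beta<1$ all weights are comparable, and the step $n/m^2$ needs no tuning. For $\beta>1$ the shortest vector limits the step through positivity, while a nearly degenerate vector decays slowly. No scalar step size that preserves positivity can resolve this conflict.

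For $c\ge m$ and stable steps, the energy variable changes by a vanishing fraction, and AEPG obeys the same rate bound as HRGD. The speed in this regime comes from the preconditioner and the large step. Beyond the stability limit, Theorem \ref{thm1} covers the period-doubling and chaotic parameters of the logistic map, but only for a fixed number of iterations. Whether the energy eventually restores convergence there remains open.

We have not determined the rate at $\beta=1$, and we have not treated bounded $n/m$ or $\beta_m\to\infty$. The sharpness in Theorem \ref{thm2}(ii) concerns the linearization with a constant step, so varying steps may be faster below the threshold. Theorem \ref{thm3} is asymptotic in $k$, and we do not bound the initial phase of the rule that attains it.

\appendix
\section{Technical proofs}\label{app}

\subsection{Proof of Lemma \ref{lem:event}}
(a) For $t>0$, the bounds of \cite[Lemma 1]{LM} state that
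\begin{equation}\label{LM}
\mathbb P\big(\|u_i\|^2\ge m+2\sqrt{mt}+2t\big)\le e^{-t},\qquad\mathbb P\big(\|u_i\|^2\le m-2\sqrt{mt}\big)\le e^{-t}.
\end{equation}
Taking $t=\log n+\log\log n$ gives $\|b-\one\|_\infty\le(1+o(1))\beta_m$ w.h.p. The variables $b_i-1$ are independent and centered, with variance $2n^2/m^3\le2\delta^2$ and bounded kurtosis. Chebyshev's inequality gives the second bound.

(b) For an $N\times m$ standard Gaussian matrix, each of the events $s_{\max}>\sqrt N+\sqrt m+t$ and, when $N\ge m$, $s_{\min}<\sqrt N-\sqrt m-t$ has probability at most $e^{-t^2/2}$ \cite[Theorem II.13]{DS}. Take $N=n$ and $t=\sqrt m$.

(c) Apply the same bound to every index set $\mathcal I$ of size $N$, with $t^2=4N\log(\mathrm en/N)$. There are at most $(\mathrm en/N)^N$ such sets. So w.h.p., for all $\mathcal I$,
\[
\Big\|\sum_{i\in\mathcal I}p_ip_i^\top\Big\|\le C\Big(1+\frac{\psi(|\mathcal I|)}m\Big),\qquad\psi(N)=N\log\frac{\mathrm en}{N}.
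\]
The function $\psi$ increases on $[0,n]$, and $\{i:|e_i|>t\}$ has at most $N_t=\min(n,\|e\|^2/t^2)$ elements. A direct calculation gives $\int_0^\infty\psi(N_t)\,dt=4\sqrt n\,\|e\|$. Hence
\[
\|S(e)\|\le\omega\int_0^{\|e\|_\infty}\Big\|\sum_{|e_i|>t}p_ip_i^\top\Big\|\,dt\le C\omega\Big(\|e\|_\infty+\frac{4\sqrt n\,\|e\|}m\Big).
\]

(d) Let $G_{ij}=\langle x_i,x_j\rangle^2$. By \cite[Lemma 2.1]{BMMP}, with probability at least $1-n^{-1}-2e^{-c_0n}$,
\[
\Big\|G-\Big(1-\frac1m\Big)I-\frac1m\one\one^\top\Big\|\le C\Big(\frac1m+\frac{\sqrt n}m+\frac n{m^2}\Big)\le C\delta .
\]
Since $a_i=1+O(\omega)$ by (a),
\[
\omega^{-2}\tr(S(e)S(f))=(a\circ e)^\top G(a\circ f)=\langle e,f\rangle+\frac{\langle a,e\rangle\langle a,f\rangle}m+O(\delta\|e\|\|f\|).
\]
If $e\in\one^\perp$, then $|\langle a,e\rangle|=\omega|\langle b-\one,e\rangle|\le2\delta\sqrt m\,\|e\|$. The same bound holds for coordinate vectors, because $\delta\sqrt m\ge1$. This proves (d). \qed

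\subsection{Proof of Lemma \ref{lem:hw}}
The Hanson--Wright inequality on the sphere \cite[Lemma 3.2]{BMMP} states that, for symmetric $Z$ and $t>0$,
\[
\mathbb P\big(m|\chi(x_i,Z)|\ge t\big)\le2\exp\Big(-c_0\min\Big\{\frac{t^2}{\|Z\|_F^2},\frac t{\|Z\|}\Big\}\Big).
\]
Take $Z=W-I$, so that $\chi(x_i,Z)=\chi(x_i,W)$, and $t=m\delta\omega/2$. The minimum is at least $c_0\delta^2m^2/n\ge c_0m^{1/6}$. \qed

\subsection{Proof of \eqref{density}}
Put $z=\omega(t-1)$. Stirling's formula applied to the $\chi^2_m$ density gives
\[
\varphi(t)=(1+o(1))\,\frac{\omega\sqrt m}{\sqrt{4\pi}\,(1+z)}\exp\Big(-\frac m2\big(z-\log(1+z)\big)\Big).
\]
Since $m\omega^2/4=\beta_m^{-2}\log n$, the prefactor is of order $\sqrt{\log n}$, and the exponent equals $-(1+O(\omega))(t-1)^2\beta_m^{-2}\log n$. The tail bound follows from the second inequality in \eqref{LM}. \qed

\end{document}
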